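# ESTIMATING A DENSITY UNDER TOTAL POSITIVITY: NONASYMPTOTIC MINIMAX RISK

Claude

*Autonomous unpublished manuscript*

Take any totally positive kernel on the real line and form all its mixtures. Decreasing, $k$-monotone and completely monotone densities arise in this way, as do the mixtures of any one-parameter natural exponential family. We evaluate the minimax $\mathbb L^1$ risk over such a class for every sample size $n$. Up to a universal factor and an additive term $n^{-1/2}$, it equals the largest integral of a pointwise two-point bound, and linear estimators attain it. The same holds around each mixing distribution. As an application, the risk over $k$-monotone densities bounded by $H$, with mean at most $L$, has order $\{(kS/n)[(n/S)^{1/(2k+1)}-1]\}^{1/2}$ uniformly in $1\le k\le\infty$, where $S=\log (HL)$, $HL\ge16$ and $n\ge3S$.

## 1. Introduction

Let $\Theta$ and $\mathcal X$ be Borel subsets of the line and $m$ a $\sigma$-finite measure on $\mathcal X$. Let $K(\theta,x)$ be jointly measurable, each $K_\theta=K(\theta,\cdot)$ being a probability density with respect to $m$. The kernel is *totally positive* (TP) if $\det[K(\theta_i,x_j)]\ge0$ for every $r$ and all $\theta_1<\dots<\theta_r$, $x_1<\dots<x_r$.

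We observe $n$ i.i.d. variables with density $f_\mu=\int K_\theta\,d\mu(\theta)$. For a set $\mathcal M$ of mixing distributions, put
$$R_n(\mathcal M)=\inf_{\hat f}\ \sup_{\mu\in\mathcal M}\ \mathbb E_\mu\int|\hat f-f_\mu|\,dm .\tag{1.1}$$
Write $R_n^{\rm lin}(\mathcal M)$ when the infimum is restricted to *linear* estimators $\hat f=n^{-1}\sum_iT(X_i,\cdot)$. We omit $\mathcal M$ when all mixing distributions are allowed.

Given $\mu$, call a function $u$ *admissible* if
$$u=\int K_\theta\,g(\theta)\,d\mu(\theta)\quad\text{with }|g|\le1,\qquad\text{and}\qquad\int\frac{u^2}{f_\mu}\,dm\le\frac1n ,\tag{1.2}$$
where $0/0=0$. Let $\omega_n(\cdot,\mu)$ be the essential supremum of the admissible functions. Apart from normalization, $\omega_n(x,\mu)$ is Le Cam's two-point bound for estimating the single number $f_\mu(x)$. Set
$$\Omega_n(\mu)=\int\omega_n(x,\mu)\,dm(x),\qquad\Omega_n=\sup_\mu\Omega_n(\mu).\tag{1.3}$$
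We shall prove that there is a universal $c>0$ such that, for every TP kernel and every $n$,
$$c\,\Omega_n-n^{-1/2}\ \le\ R_n\ \le\ R_n^{\rm lin}\ \le\ \Omega_n .\tag{1.4}$$
No smoothness, compactness or tail condition is required. If two of the $K_\theta$ are at $\mathbb L^1$ distance at least 1, the term $n^{-1/2}$ can be dropped after changing $c$.

Our starting point is Birgé (1987), who answered a question of Kiefer (1982) on what an order restriction is worth. Under mild conditions on $n$ and $HL$, he showed that decreasing or unimodal densities of height $H$ on an interval of length $L$ have minimax risk of order $[\log(1+HL)/n]^{1/3}$, with numerical constants. Decreasing densities are the mixtures of the TP kernel $\theta^{-1}1_{\{0<x<\theta\}}$. Birgé's hypercube of unequal perturbations and his net are both built for that kernel, and he points out that the resulting estimator is impractical. By (1.4), an evaluation of the same nonasymptotic kind exists for every TP kernel, with an estimator that is a sample average. This covers normal location, Poisson, binomial and gamma scale mixtures over arbitrary parameter sets, also after grouping the data into intervals [Karlin (1968)].

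The metric theory of Le Cam (1973) and Birgé (1983) gives two-sided bounds when the loss behaves like Hellinger distance. Recent examples are Shrotriya and Neykov (2022), for convex classes of bounded densities, and Jia, Polyanskiy and Wu (2023), for normal mixtures. For $\mathbb L^1$ loss, entropy gives upper bounds [Yatracos (1985)], while matching lower bounds have been found class by class. Devroye and Reddad (2019) treat decreasing and convex decreasing distributions on a finite set. Baraud, Halconruy and Maillard (2022) give $\mathbb L^1$ upper bounds under piecewise monotonicity or convexity. Gao and Wellner (2009) obtain the Hellinger rate $n^{-k/(2k+1)}$ for bounded, compactly supported $k$-monotone densities with $k$ fixed. We know of no earlier two-sided $\mathbb L^1$ evaluation for general TP mixtures.

For a *single* linear functional on a convex class, the duality between two-point bounds and affine estimators is due to Donoho and Liu (1991); see also Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). Our upper bound adapts it. For a whole signal in Gaussian noise, linear estimators are nearly minimax over certain special sets [Donoho, Liu and MacGibbon (1990); Juditsky and Nemirovski (2018), within logarithmic factors]. A noiseless relative of (1.4) is the computation of $\mathbb L^1$ widths for TP kernels by Micchelli and Pinkus (1977).

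The main point is the lower bound. The perturbation that is hardest to detect depends on $x$, and one prior has to serve all $x$ together. This is impossible for general mixtures (Remark 1). Section 2 constructs such a prior in the TP case, Section 3 gives the upper bound, and Section 4 treats $k$-monotone densities. The longer proofs are in the Appendix.

## 2. Evaluation of lower bounds

A matrix is TP if all its minors are nonnegative, and strictly TP if they are positive. Let ${\rm sc}(z)$ be the number of sign changes of a vector $z$, zeros being discarded. We use these classical facts [Ando (1987), Pinkus (2010)].

* **(T1)** Total positivity is preserved by products, transposition and block-diagonal sums. It is also preserved by multiplying rows or columns by nonnegative numbers, repeating a row or column, and summing consecutive rows or columns.
* **(T2)** If $A$ is TP, then ${\rm sc}(Az)\le{\rm sc}(z)$.
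* **(T3)** If $A$ is TP and invertible, then $[(-1)^{j+k}(A^{-1})_{jk}]$ is TP.
* **(T4)** (Whitney) Every TP matrix is a limit of strictly TP matrices.
* **(T5)** (Fekete) A matrix is strictly TP if all its minors on consecutive rows and consecutive columns are positive.

We begin with a statement about matrices. Let $A$ be TP, with rows indexed by $x$, and let $w=A\mathbf 1$. The Euclidean norm is $\|\cdot\|$, and $\|u\|_I$ is the norm of the restriction of $u$ to a set $I$ of rows. Put
$$\mathcal C=\{Ag:\ \|g\|_\infty\le1,\ \|Ag\|\le1\},\qquad\omega(x)=\max_{u\in\mathcal C}u(x).$$
A *system of perturbations* is a matrix $G$ whose columns $g_1,\dots,g_q$ satisfy $\sum_i|g_i|\le1$ in each coordinate. For such a system let
$$\omega_G(x)=\max\{(AGa)(x):\ \|a\|\le1,\ \|AGa\|\le1\}.$$
With all sums taken over the first $N$ rows, define
$$\Phi=\sum w(x)\omega(x),\qquad\Psi=\sup_G\sum w(x)\omega_G(x),\qquad W^2=\sum w(x)^2 .$$

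**PROPOSITION 1.** *For every TP matrix and every $N$, $\ \Phi\le C_0\max(\Psi,W)$, where $C_0=5\cdot10^8$.*

The following notion takes the place of Birgé's geometric partition. Divide the columns into consecutive nonempty groups $J_1,\dots,J_D$ and set $e_j=A1_{J_j}$. We call the partition *balanced* if each $e_j$ is at distance exactly 1 from the span of the others. By Lemma A.1, it suffices to prove Proposition 1 for matrices having a balanced partition.

Let $V$ be the span of the $e_j$ and $\Pi$ the orthogonal projection on $V$. Put
$$\lambda(x)=\Pi_{xx}=\max\{v(x)^2:\ v\in V,\ \|v\|\le1\},\qquad\lambda(I)=\sum_{x\in I}\lambda(x).$$
The next three propositions assume a balanced partition. The first says that one system of perturbations produces a whole ball of $V$.

**PROPOSITION 2.** *There is a system $G$ with $\omega_G(x)\ge\lambda(x)^{1/2}/800$ for all $x$.*

The second says that $\mathcal C$ has few degrees of freedom wherever $V$ has few.

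**PROPOSITION 3.** *If $I$ is an interval of rows with $\lambda(I)\le1/50$, then $\|\omega\|_I\le201$.*

The third is an inequality of Markov–Stieltjes type. It prevents $\lambda$ from avoiding the rows that carry the weight.

**PROPOSITION 4.** *Let $x$ belong to an interval $I$ of rows. Let $I'$ and $I''$ be the parts of $I$ strictly before and strictly after $x$. Then*
$$\big(1-e^{-\lambda(I')}-e^{-\lambda(I'')}\big)\,w(x)^2\le2\lambda(x)\,\|w\|_I^2 .$$

PROOF OF PROPOSITION 1. Cut $\{1,\dots,N\}$ from left to right into intervals $I_1,\dots,I_r$. Each is either a single row with $\lambda>1/50$, or is as long as possible subject to $\lambda(I_i)\le1/50$. Thus $\lambda(I_i\cup I_{i+1})>1/50$.

Put $b_i=\|w\|_{I_i}$ and $\Sigma=\sum b_i$. Since $\omega\le1$, Proposition 3 and the Cauchy–Schwarz inequality give $\Phi\le201\,\Sigma$. We may therefore assume $\Sigma>800W$. If $\sum'$ denotes summation over $200<i\le r-200$, then $\sum'b_i\ge\Sigma-400W\ge\Sigma/2$.

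For such an $i$, the 200 intervals on either side of $I_i$ have $\lambda$-mass above 2. Let $B_i=\sum_{|l-i|\le200}b_l$. By Proposition 4, $w(x)^2\le3\lambda(x)B_i^2$ on $I_i$, so that
$$b_i^2\le\sqrt3\,B_i\sum_{x\in I_i}w(x)\lambda(x)^{1/2}.$$
As $\sum'B_i\le401\,\Sigma$, the Cauchy–Schwarz inequality yields
$$(\Sigma/2)^2\le401\sqrt3\;\Sigma\sum_{x\le N}w(x)\lambda(x)^{1/2}.$$
Proposition 2 now gives $\Sigma\le2800\cdot800\,\Psi$. □

We return to the statistical problem. Let $\mathcal N(\mu)$ be the set of probability measures $\nu$ with $\mu/2\le\nu\le3\mu/2$, and put $c=1/(64C_0)$.

**THEOREM 1.** *For every TP kernel, every $\mu$ and every $n\ge1$,*
$$R_n(\mathcal N(\mu))\ge c\,\Omega_n(\mu)-n^{-1/2}.$$

PROOF. By Lemma A.2 we may assume that $\Theta$ and $\mathcal X$ are finite, that $m$ is counting measure, and that $f=f_\mu$ is positive. The matrix
$$A_{x\theta}=(n/f(x))^{1/2}K(\theta,x)\,\mu(\theta)$$
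is TP and has $w=(nf)^{1/2}$. Summing over all rows, $\Phi=n\Omega_n(\mu)$ and $W=n^{1/2}$.

Take any system $G$. Let $a_1,\dots,a_q$ be independent with density $\cos^2(\pi a/2)$ on $[-1,1]$. As prior we use the law of
$$\nu_a=\Big[1+\tfrac14\sum_ia_i\Big(g_i-\int g_i\,d\mu\Big)\Big]\mu\ \in\ \mathcal N(\mu).$$
Fix $x$, and let $v$ attain the maximum defining $\omega_G(x)$. The function $u=\int K_\theta\,(Gv)(\theta)\,d\mu$ is admissible, and $u(x)=w(x)\omega_G(x)/n$. The derivative of $f_{\nu_a}$ in the direction $v$ is $u'/4$, where $u'=u-f\sum_yu(y)$. We have
$$\sum_yu'(y)^2/f(y)\le1/n,\qquad u'(x)\ge u(x)-f(x)n^{-1/2}.$$

We now integrate by parts, as for the van Trees inequality [Gill and Levit (1995)]. Let $P$ be the joint density of $a$ and the sample. Since $f_{\nu_a}\ge f/2$, its Fisher information in the direction $v$ is at most $\pi^2+1/8$. Hence $\int|\partial_vP|\le4$.

For any estimator, put $Z=f_{\nu_a}(x)-\hat f(x)$, and let $Z_s$ be $Z$ truncated to $[-s,s]$. Then
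$$\tfrac14|u'(x)|\;\mathbb P(|Z|<s)=\Big|\int(\partial_vZ_s)\,P\Big|=\Big|\int Z_s\,\partial_vP\Big|\le4s .$$
Taking $s=|u'(x)|/32$ gives $\mathbb E|Z|\ge|u'(x)|/64$.

The prior does not depend on $x$, so we may sum over $x$ and then optimize over $G$. This gives $R_n(\mathcal N(\mu))\ge(\Psi/n-n^{-1/2})/64$. By Proposition 1, $\Psi/n\ge\Omega_n(\mu)/C_0-n^{-1/2}$. □

## 3. Upper bounds for the risk

Replacing $m$ by an equivalent measure affects neither total positivity, nor the risks, nor $\Omega_n(\mu)$. So let $m$ be a probability. For a finite partition $\mathcal A$ of $\mathcal X$, a bar denotes conditional expectation under $m$ given $\mathcal A$.

On the convex cone $|u|\le f$, the partial derivatives of $u^2/f$ are bounded by 2 and 1. Therefore, if $|u|\le f$ and $|u'|\le f'$,
$$\Big|\int\frac{u^2}f-\int\frac{u'^2}{f'}\Big|\le2\|u-u'\|_1+\|f-f'\|_1 .\tag{3.1}$$

**PROPOSITION 5.** *Let $K$ be any kernel, TP or not, and let $\mathcal M$ be convex. Suppose that for each $\varepsilon>0$ some finite partition satisfies*
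$$\sup_{\mu\in\mathcal M}\int\|K_\theta-\bar K_\theta\|_1\,d\mu\le\varepsilon .\tag{3.2}$$
*Then $R_n^{\rm lin}(\mathcal M)\le\sup_{\mu\in\mathcal M}\Omega_n(\mu)$.*

PROOF. Let $\mathcal A$ satisfy (3.2), with cells of positive measure, and put $\eta=\varepsilon/{\rm card}\,\mathcal A$. Write $h[B]=\int_Bh\,dm$. Given a real matrix $T=(T_{BB'})$ indexed by cells, estimate $f_\mu[B]$ by $\sum_{B'}T_{BB'}\hat p(B')$, where $\hat p$ is the empirical distribution. Spread this mass uniformly over $B$. The resulting estimator is linear, and its risk is at most $\varepsilon+\rho(T,\mu)$, where
$$\rho(T,\mu)=\sum_B\bigg\{\int\Big|K_\theta[B]-\sum_{B'}T_{BB'}K_\theta[B']\Big|\,d\mu+\Big(\frac1n\sum_{B'}T_{BB'}^2\big(f_\mu[B']+\eta\big)\Big)^{1/2}\bigg\}.$$

This function is convex and continuous in $T$, and concave in $\mu$. Since $\rho(0,\mu)=1$ and $\eta>0$, its minimizers in $T$ lie in a compact convex set independent of $\mu$. The minimax theorem [Fan (1953)] gives $\inf_T\sup_\mu\rho=\sup_\mu\inf_T\rho$.

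Fix $\mu$ and $B$. Write the absolute value as a supremum over $|g|\le1$, a weak\* compact set, and exchange infimum and supremum again. The infimum of the term indexed by $B$ becomes the supremum of $u[B]$ over those $u=\int K_\theta g\,d\mu$ for which
$$\sum_{B'}\frac{u[B']^2}{f_\mu[B']+\eta}\le\frac1n .$$
By (3.1) and (3.2), such a $u$ satisfies $\int u^2/f_\mu\le1/n+4\varepsilon$. Thus $(1+4n\varepsilon)^{-1/2}u$ is admissible, and
$$\inf_T\rho(T,\mu)\le(1+4n\varepsilon)^{1/2}\,\Omega_n(\mu).$$
Let $\varepsilon\to0$. □

**THEOREM 2.** *Let $K$ be TP and $n\ge1$.*

(i) *For every $\mu$,*
$$c\,\Omega_n(\mu)-n^{-1/2}\le R_n(\mathcal N(\mu))\le R_n^{\rm lin}(\mathcal N(\mu))\le\tfrac32\,\Omega_n(\mu).$$

(ii) *The inequalities* (1.4) *hold. If $\Delta=\sup_{\theta,\theta'}\|K_\theta-K_{\theta'}\|_1$, then also $R_n\ge c\,\Delta\,\Omega_n/14$.*

PROOF. The lower bounds follow from Theorem 1. For the last one we also use $\Delta\le2$ and Lemma A.3, which gives $\Delta\,n^{-1/2}\le12R_n$.

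The set $\mathcal N(\mu)$ satisfies (3.2), by martingale convergence and dominated convergence. If $u$ is admissible for $\nu\in\mathcal N(\mu)$, then $2u/3$ is admissible for $\mu$. This proves (i).

If $\{K_\theta\}$ is totally bounded in $\mathbb L^1$, then (3.2) holds for the set of all $\mu$, and (ii) follows. Otherwise some monotone sequence of parameters has densities separated by a fixed $\mathbb L^1$ distance. The affinity $\alpha(\theta,\theta')=\int(K_\theta K_{\theta'})^{1/2}$ is then bounded away from 1 along this sequence.

The $2\times2$ minors of $K^{1/2}$ are nonnegative, hence so are those of $\alpha$. Consequently $\alpha(\theta,\theta'')\le\alpha(\theta,\theta')\alpha(\theta',\theta'')$ for $\theta<\theta'<\theta''$. We can thus find $\theta_1,\dots,\theta_n$ with pairwise affinities below any given $\varepsilon$. If $\mu$ is uniform on these points, each $K_{\theta_i}/n$ is admissible, and
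$$\Omega_n(\mu)\ge n^{-1}\int\max_iK_{\theta_i}\ge1-n\varepsilon .$$
So $\Omega_n\ge1$, while the linear estimator 0 has risk 1. □

## 4. Multiply monotone densities

For $z>0$ let $\kappa_k(z)=(1-z/k)^{k-1}1_{\{z<k\}}$ and $\kappa_\infty(z)=e^{-z}$. The kernel $\theta^{-1}\kappa_k(x/\theta)$ is TP [Karlin (1968)]. Its mixtures are the $k$-monotone densities on $(0,\infty)$, and these classes decrease with $k$ [Williamson (1956)]. They consist of the decreasing densities for $k=1$, the convex decreasing ones for $k=2$, and the completely monotone ones for $k=\infty$.

Let $R_n(k,H,L)$ be the minimax $\mathbb L^1$ risk over the $k$-monotone densities bounded by $H$ with mean at most $L$. We bound the mean rather than the support so as to allow $k=\infty$.

**THEOREM 3.** *Let $HL\ge16$, $S=\log(HL)$ and $n\ge3S$. Put*
$$\tau=k\big[(n/S)^{1/(2k+1)}-1\big]\quad\text{for }k<\infty,\qquad\tau=\tfrac12\log(n/S)\quad\text{for }k=\infty .$$
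*There are universal positive constants $c_1$ and $C_1$ such that, for all $1\le k\le\infty$,*
$$c_1(\tau S/n)^{1/2}\le R_n(k,H,L)\le C_1(\tau S/n)^{1/2}.$$

The order is $k^{1/2}(S/n)^{k/(2k+1)}$ as long as $k\le\log(n/S)$. For $k=1$ this is Birgé's order. For all larger $k$ it is $[(S/n)\log(n/S)]^{1/2}$, so that further order restrictions can improve only the constant. The lower bound requires just one bump at each point, since Theorem 1 supplies the prior.

## 5. Final remarks

REMARK 1. The lower bound in (1.4) fails for general kernels. Let $n\ge2$, and let $m$ be uniform on $\{-1,1\}^d$ with $n<2^d\le2n$. Take $K_\theta=1+\chi_\theta$, where $\chi_\theta$ runs over the nonconstant characters.

For uniform $\mu$ we have $f_\mu\ge1/2$, and $g(\theta)=\chi_\theta(x)/2$ gives an admissible $u$ with $u(x)=1/2$. Hence $\Omega_n\ge1/2$.

On the other hand, $\mu(\theta)=\mathbb E_\mu\chi_\theta(X_1)$ for every $\mu$. Let $\hat\mu$ be a probability vector closest in sup norm to the corresponding sample means. Then
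$$\|f_{\hat\mu}-f_\mu\|_1^2\le\|\hat\mu-\mu\|^2\le2\|\hat\mu-\mu\|_\infty ,$$
and Hoeffding's inequality gives $R_n=O\big((n^{-1}\log n)^{1/4}\big)$.

REMARK 2. Since $u^2/f$ is jointly convex, $\Omega_n(\mu)$ is concave in $\mu$. When $\Theta$ and $\mathcal X$ are finite, both $\Omega_n$ and the estimator of Proposition 5 are given by finite convex programs, which do not involve the data.

REMARK 3. The linear estimator need not be a density. Replacing it by a nearly closest member of the class at most doubles its risk, up to an arbitrarily small amount.

## 6. Conclusion

For TP mixtures, the minimax $\mathbb L^1$ risk reduces to two-point problems, within a universal factor and the term $n^{-1/2}$. Three questions are left open.

— What is the best $c$? Our proof gives about $3\cdot10^{-11}$, far from the ratio 44 that Birgé obtained for his class.

— Can one estimator have risk of order $\Omega_n(\mu)$ at every $\mu$? The estimator in Theorem 2(i) depends on the neighbourhood.

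— Is there an analogue for multivariate observations, where sign changes can no longer be counted?

## APPENDIX

**LEMMA A.1.** *If Proposition 1 holds for TP matrices with a balanced partition, it holds for all TP matrices.*

PROOF. With $N$ fixed, the following operations preserve total positivity and leave $\Phi$, $\Psi$ and $W$ unchanged:

* appending zero rows;
* splitting a column into two positive multiples that add up to it;
* replacing $A$ by the block-diagonal sum $A\oplus A_1$, with $A_1$ TP.

For the second, duplicate or average the corresponding coordinates of $g$ and $G$. For the third, extend them by zero or restrict them.

The three quantities are also continuous in $A$. Indeed, suppose $\|(A-A')g\|\le\eta$ whenever $\|g\|_\infty\le1$. Rescaling gives $\omega'\ge(\omega-\eta)/(1+\eta)$. The same holds for $\omega_G$, uniformly in $G$, because $\|Ga\|_\infty\le\|a\|$.

By the first two operations and (T4), we may thus assume that $A$ has $M$ linearly independent columns, each of norm at most $1/4$. Let $\hat A=A\oplus\frac14{\rm Id}$, the identity having order $M(M+20)$, and denote its columns by $\hat A_1,\hat A_2,\dots$. Take $D=M$. For $\ell\in[2,M+20]^D$ put
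$$t_j=\ell_1+\dots+\ell_j,\qquad e_j=\int_{t_{j-1}}^{t_j}\hat A_{\lceil s\rceil}\,ds\qquad(t_0=0).$$
Each $e_j$ contains a whole column that no other contains, so these vectors are independent. The distance $d_j(\ell)$ from $e_j$ to the span of the others is therefore continuous in $\ell$.

If $\ell_j=2$, then $d_j\le\|e_j\|\le1/2$. If $\ell_j=M+20$, then $e_j$ contains at least 19 whole columns of $\frac14{\rm Id}$, so $d_j\ge\sqrt{19}/4>1$.

The Poincaré–Miranda theorem [Kulpa (1997)] states that a continuous map from a box in $\mathbb R^D$ to $\mathbb R^D$ has a zero if, for each $j$, its $j$th coordinate has opposite signs on the two $j$th faces. It yields $\ell$ with all $d_j=1$. Split the columns at the points $t_j$ and delete those beyond $t_D$. As $t_D\ge M$, the result is obtained from $A$ by the operations listed above, and it has a balanced partition. □

*Notation for the next three proofs.* Let $E$ be the TP matrix with columns $e_j$. Define $y_j\in V$ by $\langle y_j,e_k\rangle=(-1)^j\delta_{jk}$, so that
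$$v=\sum_j(-1)^j\langle y_j,v\rangle\,e_j\qquad\text{for }v\in V.\tag{A.1}$$
The partition being balanced, $\|y_j\|=1$. By (T3), the matrix
$$\Gamma_{jk}=\langle y_j,y_k\rangle=(-1)^{j+k}\big((E^TE)^{-1}\big)_{jk}$$
is TP. Its entries lie in $[0,1]$ and its diagonal equals 1. Hence
$$\Gamma_{ik}\le\Gamma_{ij}\,\Gamma_{jk}\qquad\text{for }i\le j\le k.\tag{A.2}$$
In particular, each row of $\Gamma$ decreases away from the diagonal.

We define nested partitions of $\{1,\dots,D\}$ into blocks, the whole set being the only block of level $-1$. For $l\ge0$, cut each block of level $l-1$ from left to right. A new block starts at the first unused index $a$, called its *leader*, and continues as long as $\Gamma_{aj}>1-4^{-l}/2$. For large $l$ all blocks are singletons. By (A.2), the leaders $j_1<j_2<\cdots$ of level 0 satisfy
$$\Gamma_{j_aj_b}\le2^{-|a-b|}.\tag{A.3}$$

PROOF OF PROPOSITION 2. Suppose that $a<b$ and $\|y_b-y_a\|\le\delta\le1$. We claim that the sequence $F(k)=\langle y_b-y_a,y_k\rangle$, which is bounded by $\delta$, has total variation at most $12\sqrt\delta$.

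On $[a,b]$ it is monotone and contributes at most $2\delta$. For $k\ge b$ write $F=F_1F_2$, with $F_1(k)=\Gamma_{bk}$ and $F_2(k)=1-\Gamma_{ak}/\Gamma_{bk}$. Both take values in $[0,1]$. The first is nonincreasing, and the second is nondecreasing because $\Gamma$ is TP. On the initial range where $F_1>\sqrt\delta$ we have $F_2\le\sqrt\delta$, so $F$ varies by at most $2\sqrt\delta$ there. The same bound holds on the range where $F_1\le\sqrt\delta$, and the step between the two ranges is at most $\delta$. The case $k\le a$ is symmetric. This proves the claim.

For $l\ge1$, an *increment of level $l$* is a vector $y_b-y_a$, where $a<b$ are consecutive leaders of level $l$ in one block of level $l-1$. By (A.2), its norm is at most $2^{1-l}$. The intervals $(a,b]$ of one level are disjoint. By the claim, the Gram matrix of the increments of level $l$ has absolute row sums, and hence operator norm, at most $12\cdot2^{(1-l)/2}$. By (A.3), the Gram matrix of the $y_{j_a}$ has norm at most 3.

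If a block of level $l-1$ contains $r$ increments of level $l$, then (A.2) gives $(1-t)^r>1-4t$, where $t=4^{-l}/2\le1/8$. Since $(1-t)^8\le(1+8t)^{-1}\le1-4t$, we have $r\le7$. Every $y_j$ is therefore the sum of one $y_{j_a}$ and at most seven increments of each level.

List as $z_1,\dots,z_q$ the vectors $y_{j_a}$ and, for each $l$, the increments of level $l$ multiplied by $2^{l/8}$. Then $y_j=\sum_i\beta_{ji}z_i$, with
$$\sum_i|\beta_{ji}|\le1+7\sum_{l\ge1}2^{-l/8}\le80 .$$
Moreover, for $\|v\|\le1$,
$$\sum_i\langle z_i,v\rangle^2\le3+12\sqrt2\sum_{l\ge1}2^{-l/4}\le100 .$$
The vectors $g_i=\frac1{80}\sum_j(-1)^j\beta_{ji}1_{J_j}$ form a system $G$. Given a unit vector $v\in V$, take $a_i=\langle z_i,v\rangle/10$. Then $\|a\|\le1$, and $AGa=v/800$ by (A.1). □

PROOF OF PROPOSITION 3. We compare the elements of $\mathcal C$ with a function of maximal oscillation, in the manner of Kolmogorov's comparison theorem.

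*Step 1: the comparison function.* Multiply row $x$ of $E$ by $(1+t)^{1/2}$, with $t>0$, and apply (T3) to the new Gram matrix. The formula for the inverse of a rank-one perturbation gives
$$\Gamma_{jk}-\frac{t\,y_j(x)y_k(x)}{1+t\lambda(x)}\ge0 .$$
Letting $t\to\infty$, we get $y_j(x)y_k(x)\le\lambda(x)\Gamma_{jk}$.

Among the positive numbers $y_{j_a}(x)$, let $y_{j_b}(x)$ be the largest. By (A.3), each of them satisfies $y_{j_a}(x)^2\le\lambda(x)2^{-|a-b|}$. Their sum is thus at most $(3+2\sqrt2)\lambda(x)^{1/2}$. The same bound holds for the negative ones.

Put $\varphi=\sum_j\alpha_jy_j$, where $\alpha_j=1$ for the leaders of level 0 and $\alpha_j=1/(10D)$ otherwise. Then, for all $x$ and $j$,
$$|\varphi(x)|\le6\lambda(x)^{1/2},\qquad\langle y_j,\varphi\rangle\ge\tfrac12,\qquad(-1)^j\langle e_j,\varphi\rangle>0.\tag{A.4}$$

*Step 2: no $u\in\mathcal C$ has alternating signs at three points of $I$ where $|u|>50\lambda^{1/2}$.* For $v\in V$ we have $\|v\|_I^2\le\lambda(I)\|v\|^2$. The symmetric operator $v\mapsto\Pi(1_{I^c}v)$ on $V$ is therefore at least $49/50$ times the identity. Also $\|\Pi(1_I\varphi)\|\le\lambda(I)^{1/2}\|\varphi\|_I\le6/50$. Given $u\in\mathcal C$, we can thus find $v\in V$ with
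$$\Pi(1_{I^c}v)=\Pi(1_{I^c}u)-8\,\Pi(1_I\varphi),\qquad\|v\|\le\tfrac{50}{49}\big(1+\tfrac{48}{50}\big)=2 .$$
Set $\psi=8\varphi+u-v$. By (A.1) and (A.4), $\psi=Ag'$ with $(-1)^jg'\ge4-1-2>0$ on $J_j$. So ${\rm sc}(\psi)\le D-1$ by (T2).

On the other hand, $\Pi(1_{I^c}\psi)=8\varphi$. Hence $E^T(1_{I^c}\psi)=8E^T\varphi$, which alternates strictly. By (T2), ${\rm sc}(1_{I^c}\psi)\ge D-1$. At most one of these sign changes straddles $I$. Two sign changes of $\psi$ inside $I$ would thus give ${\rm sc}(\psi)\ge D$, which is impossible. The assertion follows, since $|\psi-u|\le50\lambda^{1/2}$.

*Step 3: elimination.* Rows with $\lambda(x)=0$ are zero rows of $A$ and may be ignored. Let $\mathcal Z_1$ be the compact, convex, symmetric set of functions $u/(50\lambda^{1/2})$ on $I$, for $u\in\mathcal C$. For $i=1,2,3$, let $(z_i,x_i)$ maximize $z(x)$ over $\mathcal Z_i\times I$, call the maximum $m_i$, and put $\mathcal Z_{i+1}=\{z\in\mathcal Z_i:z(x_i)=0\}$. Then $m_1\ge m_2\ge m_3$.

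Suppose that $s=m_3/7>1$. The $x_i$ are then distinct. By solving a triangular system, we can give $a_1z_1+a_2z_2+a_3z_3$ any prescribed values $\pm s$ at these points, with
$$|a_1|\le s/m_1,\qquad|a_2|\le2s/m_2,\qquad|a_3|\le4s/m_3 .$$
As $\sum|a_i|\le1$, this function belongs to $\mathcal Z_1$, contradicting Step 2. Hence $m_3\le7$.

Every $z\in\mathcal Z_i$ can be written $az_i+2z'$, with $|a|\le1$ and $z'\in\mathcal Z_{i+1}$. So $|z|\le|z_1|+2|z_2|+28$ for all $z\in\mathcal Z_1$. In other words, there are $u_1,u_2\in\mathcal C$ with
$$\omega\le|u_1|+2|u_2|+1400\,\lambda^{1/2}\quad\text{on }I .$$
Therefore $\|\omega\|_I\le3+1400/\sqrt{50}\le201$. □

PROOF OF PROPOSITION 4. Both $w=\sum e_j$ and $\lambda$ are continuous functions of the full-rank matrix $E$. By (T4) we may assume $E$ strictly TP. For a set $U$ of $D$ rows and $y\in U$, let $L_y\in V$ equal 1 at $y$ and 0 on the rest of $U$.

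Suppose that $a<x<b$, where $a$ and $b$ are consecutive points of $U$. We claim that
$$w(a)L_a(x)+w(b)L_b(x)\ge w(x).\tag{A.5}$$
For polynomials this is a lemma of Erdős and Turán (1940).

Consider the matrix with entries $\sum_{i\ge j}e_i(y)/w(y)$, for $y\in U\cup\{x\}$ and $1\le j\le D$. It is strictly TP by the Cauchy–Binet formula, and its first column is $\mathbf 1$. Take differences of consecutive rows and delete the first column. The resulting $D\times(D-1)$ matrix $Q$ is strictly TP by (T5), since its minors on consecutive rows are minors of the previous matrix.

Every $d$ in the range of $Q$ satisfies $\sum_i(-1)^iQ^{(i)}d_i=0$, where $Q^{(i)}>0$ is the minor omitting row $i$. So a nonzero $d$ in this range cannot alternate weakly in sign. The successive differences of $(w(a)L_a+w(b)L_b)/w$ on $U\cup\{x\}$ form a vector in this range. If (A.5) failed, they would read
$$0,\dots,0,\ 1,\ -t,\ t,\ -1,\ 0,\dots,0$$
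with $t>0$, the outer terms being absent when $a$ or $b$ is an end of $U$. This proves (A.5).

Now draw $U$ with probability $\det(E_U)^2/\det(E^TE)$, where $E_U$ consists of the rows in $U$. This is a determinantal measure [Lyons (2003)]. By the Cauchy–Binet formula, for any set $B$ of rows,
$$\mathbb P(U\cap B=\emptyset)=\frac{\det(E^TE-E_B^TE_B)}{\det(E^TE)}\le e^{-\lambda(B)},$$
and $\mathbb P(x\in U)=\lambda(x)$. By Cramer's rule, $|L_y(x)|=\det E_{(U\setminus\{y\})\cup\{x\}}/\det E_U$ when $x\notin U$. Hence, for $y\ne x$,
$$\mathbb E\big[L_y(x)^2;\ y\in U,\ x\notin U\big]=\mathbb P(x\in U,\ y\notin U)\le\lambda(x).$$
With probability at least $1-\lambda(x)-e^{-\lambda(I')}-e^{-\lambda(I'')}$, the set $U$ misses $x$ and meets both $I'$ and $I''$. On this event (A.5) gives
$$w(x)^2\le2\sum_{y\in U\cap(I'\cup I'')}w(y)^2L_y(x)^2 .$$
Take expectations and move the term $\lambda(x)w(x)^2$ to the right. □

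**LEMMA A.2.** *If Theorem 1 holds for finite $\Theta$ and $\mathcal X$, it holds in general.*

PROOF. Take $m$ to be a probability and fix $\varepsilon>0$. Choose admissible $u_1,\dots,u_r$, coming from $g_1,\dots,g_r$, with $\int\max_iu_i\,dm>\Omega_n(\mu)-\varepsilon$.

Let $\mathcal B$ be a finite partition of $\Theta$ into intervals. For each cell of positive mass, let $K_B$ be the $\mu$-average of $K_\theta$ over $B$. Replace each $g_i$ by its conditional expectation given $\mathcal B$. Along a refining sequence of partitions generating the Borel sets, the modified $u_i$ converge in $\mathbb L^1$. By (3.1) and a rescaling, we can fix $\mathcal B$ so that the finite mixture $\sum\mu(B)K_B$ has modulus (1.3) above $\Omega_n(\mu)-2\varepsilon$. Its neighbourhood corresponds to a subset of $\mathcal N(\mu)$.

Next choose a partition of $\mathcal X$ into finitely many intervals for which $\eta=\max_B\|K_B-\bar K_B\|_1$ is small. By (3.1), the modulus for the $\bar K_B$ exceeds $\Omega_n(\mu)-3\varepsilon$. In this model the cell counts are sufficient, and the matrix of cell probabilities is TP. The finite case therefore applies to it.

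Finally, we need only consider estimators with $\|\hat f\|_1\le2$, since any other value is worse than 0. Passing from $K_B$ to $\bar K_B$ changes their risks by at most $(3n+1)\eta$. Let $\eta\to0$, then $\varepsilon\to0$. □

**LEMMA A.3.** *A convex class of densities with $\mathbb L^1$ diameter $\Delta$ has minimax risk at least $\Delta/(12\sqrt n)$.*

PROOF. For $f,g$ in the class, take $f_0=(f+g)/2$ and $f_1=f_0+(f-g)/(4\sqrt n)$. Then $\int(f_1-f_0)^2/f_0\le1/(4n)$. The two laws of the sample are thus at variation distance at most $\frac12(e^{1/4}-1)^{1/2}<1/3$. Le Cam's two-point bound gives a risk of at least $\|f_1-f_0\|_1/3$. □

PROOF OF THEOREM 3. Put $N=n/S\ge3$. The signs $\lesssim$ and $\gtrsim$ hide universal constants. We estimate the density $p$ of $Y=\log X$, which changes neither the loss nor total positivity. We have $Y=\log\theta+\log Z$, where $Z$ has density $\kappa_k$. For ${\rm Re}\,\zeta>-1$,
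$$\mathbb EZ^\zeta=1/P(\zeta),\qquad P(\zeta)=k^{-\zeta}\prod_{j\le k}(1+\zeta/j).\tag{A.6}$$
For $k=\infty$, this and the formulas below are understood as limits.

*Upper bound.* Let $r=\min(k,\lceil\log N\rceil)$. The density of $X$ is $r$-monotone. By (A.6), $p$ is the convolution of a probability measure with $q_1*\dots*q_r$, where $q_j(y)=je^{jy}1_{\{y<0\}}$ has total variation $2j$.

Let $\chi$ be the density proportional to $(\sin(y/4)/y)^4$, and put $b=\int|y|\chi$. Its Fourier transform $\hat\chi$ is $b$-Lipschitz, takes values in $[0,1]$, and vanishes outside $[-1,1]$. Take $t=\max(1,2b)\,rN^{1/(2r+1)}$. Use the kernel estimator $n^{-1}\sum_iM(y-Y_i)$, where
$$\hat M(\xi)=1-\big(1-\hat\chi(\xi/t)\big)^r .$$
Convolution with $t\chi(t\,\cdot)$ moves $q_j$ by at most $2jb/t$ in $\mathbb L^1$. The bias therefore satisfies
$$\|p-M*p\|_1\le\prod_{j\le r}(2jb/t)\le N^{-r/(2r+1)}\le(t/N)^{1/2}.$$

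Since $1\le r\le t$, Plancherel's identity gives $\int(1+y^2)M^2\lesssim t$. The constraints give $\mathbb P(X>Le^s)\le e^{-s}$ and $\mathbb P(X<e^{-s}/H)\le e^{-s}$, so $\mathbb E(Y-\log L)^2\lesssim S^2$. The Cauchy–Schwarz inequality with the weight $1+(y-\log L)^2/S^2$ then bounds the stochastic term:
$$\int(M^2*p/n)^{1/2}\lesssim(tS/n)^{1/2}=(t/N)^{1/2}.$$
It remains to see that $t\lesssim\tau$. If $r=k$, this holds because $N^{1/(2k+1)}\ge e^{1/5}$. Otherwise $t\lesssim\log N\le3\tau$.

*Lower bound.* The interval $I=[\log(2/H),\log(L/2)]$ has length at least $S/2>1$. Under $\mu$, let $\log\theta$ have the density $\varrho$ obtained by convolving the uniform density on $I$ with $e^{-2|s|}$. Every $\nu\in\mathcal N(\mu)$ has $\int\theta^{-1}d\nu\le H$ and $\int\theta\,d\nu\le L$, so it yields a density in our class. Since $\kappa_k\ge1/e$ on $(0,1)$, for each $x\in I$ we have
$$\varrho(s)\gtrsim S^{-1}e^{-2|s-x|},\qquad p(y)\gtrsim S^{-1}e^{-2|y-x|}.\tag{A.7}$$

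We next bound $P$ in the strip $|{\rm Re}\,\zeta|\le2$. For $z$ in this strip, $|(1+z)e^{-z}|^2\le1+e^4|z|^2$. Also $0\le\sum_{j\le k}1/j-\log k\le1$. Comparison with an integral gives
$$\tfrac12\sum_{j\le k}\log(1+s^2/j^2)\le k\,h(s/k),\qquad h(z)=\tfrac12\log(1+z^2)+z\arctan(1/z).$$
Here $h(z)\le\pi z/2$ for $z\le1$, and $h(z)\le1+\log(\sqrt2\,z)$ for $z\ge1$. In both cases $h(z)\le\log(1+4z)$. Consequently
$$|P(\zeta)|\le e^2\,(1+30|\zeta|/k)^k\qquad\text{for }|{\rm Re}\,\zeta|\le2.\tag{A.8}$$

Now take $t=\tau/60$. Let $\xi$ be the sum of a uniform variable on $[-t,t]$ and an independent centred normal variable of variance 2. Define the real functions
$$u_0(y)=\mathbb Ee^{iy\xi}=e^{-y^2}\frac{\sin ty}{ty},\qquad\gamma(s)=\mathbb E\big[P(-i\xi)e^{is\xi}\big].$$
By (A.6), $u_0$ is the convolution of $\gamma$ with the density of $\log Z$. Shift the Gaussian integral by $2i\,{\rm sign}(s)$. Using (A.8) and $(1+(a+a')/k)^k\le(1+a/k)^ke^{a'}$ for $a,a'\ge0$, we find
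$$|\gamma(s)|\lesssim e^{-2|s|}\Big(1+\frac\tau{2k}\Big)^k\le e^{-2|s|}(N/\tau)^{1/2}.$$
To check the last inequality, put $z=1-N^{-1/(2k+1)}$. Then
$$\tau^{1/2}\Big(1+\frac\tau{2k}\Big)^k=N^{1/2}(kz)^{1/2}(1-z/2)^k\le N^{1/2}.$$

Let $\varepsilon=c_2S^{-1}(\tau/N)^{1/2}$, with $c_2$ a small universal constant. By (A.7), for every $x\in I$,
$$\varepsilon|\gamma(\cdot-x)|\le\varrho,\qquad n\int\frac{\varepsilon^2u_0(y-x)^2}{p(y)}\,dy\lesssim\frac{n\varepsilon^2S}t=60c_2^2 .$$
Thus $\varepsilon u_0(\cdot-x)$ is admissible. It is continuous and equals $\varepsilon$ at $x$. So $\omega_n(\cdot,\mu)\ge\varepsilon$ almost everywhere on $I$, and $\Omega_n(\mu)\gtrsim(\tau/N)^{1/2}$.

Finally, the class is convex and contains the kernels with $\theta=1/H$ and $\theta=L$. These give the interval $(0,4/H]$ probabilities at least $3/4$ and at most $1/4$, so the diameter is at least 1. Theorem 1 and Lemma A.3 yield $c\,\Omega_n(\mu)\le13R_n(k,H,L)$. □
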